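\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{algo}{Algorithm}
\newtheorem{remark}{Remark}
\DeclareMathOperator*{\argmin}{argmin}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Err}{\mathcal{E}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\Tr}{\mathcal{T}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Private Distributed Empirical Risk Minimization Without a Lipschitz Constant:\\
Optimal Rates for Heterogeneous Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Utility bounds for differentially private distributed empirical risk minimization
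usually charge every record the same worst-case Lipschitz constant. We remove this
constant. For convex, possibly non-smooth losses and a strongly convex regularizer,
the distance to the solution is governed by an explicit functional of the subgradient
norms \emph{at the solution}. Dataset sizes and privacy budgets may vary arbitrarily
across the $n$ nodes. Under concentrated differential privacy, this functional is the
minimax rate up to an absolute constant, for every array of norms and every confidence
level of at least $7/8$, among all interactive protocols. The same holds for the
objective error, with the Lipschitz constants of the individual records in place of
these norms. We then give a dual averaging method in which each node learns its own
clipping level. It attains the optimal rate without knowing the array when the
dimension $m$ exceeds $n$ by logarithmic factors. Otherwise it loses a factor of about
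$(n/m)^{1/4}$, which we prove unavoidable.
\end{abstract}

\noindent\emph{Keywords:} distributed optimization; differential privacy;
heterogeneous data; dual averaging; minimax rates.

\section{Introduction}

Suppose that $n$ nodes of a communication network train a common model $x\in\R^m$.
Node $i$ stores $q_i$ records, and its $j$-th record determines a convex loss
$\ell_{ij}$. With a public regularizer $h$, the empirical risk minimization (ERM)
problem is
\begin{equation}\label{eq:erm}
 \min_{x\in\R^m}\Big\{F(x):=\sum_{i=1}^n\sum_{j=1}^{q_i}\ell_{ij}(x)+h(x)\Big\}.
\end{equation}
Averaging weights, such as $1/(nq_i)$, are absorbed into the losses. The messages
exchanged by the nodes must jointly satisfy differential privacy (DP) for each record.

Liu, Johansson and Shi \cite{LJS} studied the \emph{homogeneous case}: $q_i=q$, all
budgets are equal, and each $\ell_{ij}$ is $L/(nq)$-Lipschitz for a known $L$. Their
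bounds hold in expectation. They left open the treatment of nodes with very different
dataset sizes or Lipschitz constants, and convergence with high probability. We answer
both questions, and show that no Lipschitz constant needs to be known, or even to exist.

\subsection{Related work}

The private distributed dual averaging method of \cite{LJS} activates a fraction
$\iota$ of the nodes per step. Its stated utility is
$O(\sqrt{m\iota}/(q\varepsilon))$ for convex problems and
$O(m\iota^2/(q\varepsilon)^2)$ for strongly convex ones, with a DP parameter $\delta$
that cannot be prescribed (see Remark~\ref{rem:source}).

For prescribed $\delta$, the closest work is that of Lowy and Razaviyayn \cite{LR}. Up
to logarithms, they obtain the rates $\sqrt m/(\sqrt n q\varepsilon)$ and
$m/(nq^2\varepsilon^2)$, and matching lower bounds for sequentially interactive and
compositional protocols. They also give upper bounds for unequal sizes and budgets.
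Later work treats population risk, communication and partial participation
\cite{GLZW,SPCZ,RL}. These optimization bounds scale with a worst-case gradient bound
supplied to the algorithm. For federated statistical estimation, lower bounds based on
the van Trees inequality appear in \cite{CCV,APP}.

With a trusted curator, the balance between clipping bias and noise is understood for
sums and means \cite{AKMV,HLY}, and clipping levels can track a quantile of the current
gradient norms \cite{ATMR}. In private convex optimization, the Lipschitz constant has
been replaced by moments of the per-record Lipschitz constants \cite{DKXZS,LR2,ALT}.
Faster rates under interpolation, smoothness and growth are given in \cite{ACCD}.

We borrow several tools. Lipschitz extensions entered private ERM in \cite{BST} and are
also used in \cite{ACCD}. Restarts on shrinking balls follow \cite{FKT,ALD}. The inner
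iteration is regularized dual averaging \cite{Xiao} with the linearly growing weights
of \cite{LJS}. The lower bounds use the product structure of transcripts \cite{MMPRTV},
tracing \cite{DSSUV}, and the duplication of records from \cite{SU}.

\subsection{Contribution}

Let $\rho_i$ be the privacy budget of node $i$, of order
$\varepsilon_i^2/\ln(1/\delta_i)$. Let $\gamma$ be the failure probability and
$M=m+\ln(1/\gamma)$. For a nonnegative array $b=(b_{ij})$, called a \emph{profile}, put
\begin{equation}\label{eq:K}
 K_M(b;\tau)=\sum_{i,j}(b_{ij}-\tau_i)_+
 +\Big(M\sum_i\frac{\tau_i^2}{\rho_i}\Big)^{1/2},
 \qquad K_M(b)=\min_{\tau\in\R_+^n}K_M(b;\tau).
\end{equation}
Let $h$ be $\mu$-strongly convex, and let $a$ be the profile of subgradient norms at
the solution.

First, clipping levels $\tau$ yield distance $O(K_M(a;\tau)/\mu)$ to the solution with
probability $1-\gamma$ (Theorem~\ref{thm:fixed}). The losses need only be convex, and
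there are no additional logarithmic factors. For Lipschitz losses the same functional
controls the objective error.

Second, the nodes can find good levels privately (Theorem~\ref{thm:adapt}). This is our
main result. The obstacle is that, without smoothness, subgradient norms at the
iterates can be far larger than at the solution, however close the iterates are. We
therefore do not track those norms. Each node instead raises its level in proportion to
the accumulated \emph{distance} by which clipping displaces the query point.

Third, Theorem~\ref{thm:lower} gives lower bounds for all interactive protocols. The
rate $K_M(b)$ is optimal for every profile, and the price of not knowing the profile is
$1+(n/M)^{1/4}$ up to logarithms. To our knowledge, the tuning rule, this
characterization and this price are new. Table~\ref{tab} compares the results.

\begin{table}[ht]
\centering\small
\caption{Guarantees for private distributed ERM.}\label{tab}
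\begin{tabular}{|l|l|l|l|}
\hline
 & Gradient scale & Guarantee & Lower bound\\ \hline
\cite{LJS} & uniform, known & expectation & none\\ \hline
\cite{LR} & worst case, known & expectation & equal nodes, restricted protocols\\ \hline
This work & per record, may be unknown & high probability & every profile, all protocols\\ \hline
\end{tabular}
\end{table}

\subsection{Outline}

Section~\ref{sec:pre} fixes the model. Section~\ref{sec:alg} states the algorithms and
theorems, and Section~\ref{sec:proof} proves the theorems. Section~\ref{sec:ex} gives
examples and Section~\ref{sec:con} lists limitations. The lemmas and the corollary are
proved in the appendices.

\section{Preliminaries}\label{sec:pre}

\subsection{Basic setup}

Norms are Euclidean, and $C$ denotes an absolute constant that may change between
occurrences.

\begin{assumption}\label{as}
Each $\ell_{ij}:\R^m\to\R$ is convex. The function $h$ is proper, closed and
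$\mu$-strongly convex with $\mu>0$.
\end{assumption}

A loss that is convex and Lipschitz on $\operatorname{dom}h$ extends to $\R^m$ with the
same constant, so the losses of \cite{LJS} are covered. The case $\mu=0$ is treated in
Corollary~\ref{cor}.

Let $x^*$ solve \eqref{eq:erm}. There are $g_{ij}^*\in\partial\ell_{ij}(x^*)$ with
$-\sum_{ij}g^*_{ij}\in\partial h(x^*)$. Fix any such choice and set
$a_{ij}=\|g_{ij}^*\|$. We handle two criteria together.
\begin{itemize}
\item \textbf{Case A.} The profile is $b=a$, and $\Err(x)=\frac\mu2\|x-x^*\|^2$.
\item \textbf{Case B.} Each $\ell_{ij}$ is $b_{ij}$-Lipschitz, and $\Err(x)=F(x)-F(x^*)$.
\end{itemize}
In both cases $\Err(x)\ge\frac\mu2\|x-x^*\|^2$. The algorithms receive a public point
$w_0\in\operatorname{dom}h$ and a public $R>0$. Their utility, but not their privacy,
requires
\begin{equation}\label{eq:init}
 \Err(w_0)\le\mu R^2/2 .
\end{equation}
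A crude $R$ suffices. In Case B one may take $w_0=\argmin h$ and any
$R\ge\sum_{ij}b_{ij}/\mu$, because then
$\Err(w_0)\le\mu R\|w_0-x^*\|-\frac\mu2\|w_0-x^*\|^2\le\mu R^2/2$.

\subsection{Communication over a random network}

In a \emph{round}, each node publishes one message to all others. Rounds can be carried
out over the random network of \cite{LJS}. There, the gossip matrices $W^{(k)}$ are
doubly stochastic, independent of the data and the past, and satisfy
$\E\|W^{(k)}v\|^2\le\beta^2\|v\|^2$ for $v\perp\mathbf1$, with $\beta<1$.

Let nodes relay the messages they hold over the active links. If some node lacks the
message of node $i$ after $k$ steps, then $W^{(k)}\cdots W^{(1)}e_i$ has a zero entry.
Its distance from $\mathbf1/n$ is then at least $1/n$, which has probability at most
$n^2\beta^{2k}$ by Markov's inequality. Thus a round takes $O(\ln(2n)/(1-\beta))$ gossip
steps in expectation. The network and the sampling ratio affect only the running time.

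\subsection{Threat model and DP}

As in \cite{LJS}, the attacker may observe every link. A \emph{protocol} is a finite
interaction in which each message depends on the sender's data, its own independent
coins, public coins and earlier messages. The transcript $\Tr$ consists of all messages
and public coins, and the output $\hat x$ is a function of $\Tr$. Two datasets are
\emph{$i$-neighbors} if one results from the other by replacing one record of node $i$.

\begin{definition}
Let $\mathsf P,\mathsf P'$ be the laws of $\Tr$ on a pair of $i$-neighbors. A protocol
is $(\varepsilon_i,\delta_i)_i$-DP if
$\mathsf P(O)\le e^{\varepsilon_i}\mathsf P'(O)+\delta_i$ for all $i$, all such pairs
and all events $O$. It is $(\rho_i)_i$-zCDP (zero-concentrated DP) if, for all $i$, all
such pairs and all $\alpha>1$, the R\'enyi divergence obeys
$D_\alpha(\mathsf P\|\mathsf P')\le\alpha\rho_i$.
\end{definition}

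We assume $0<\rho_i\le1$ and use three facts from \cite{BS}. Adding
$\mathcal N(0,\sigma^2I)$ to a query of sensitivity $\Delta$ gives
$\Delta^2/(2\sigma^2)$-zCDP. A $\rho$-zCDP mechanism is $k^2\rho$-zCDP for changes of
$k$ records. Finally, $\rho$-zCDP implies
$(\rho+2\sqrt{\rho\ln(1/\delta)},\delta)$-DP. So, for $\varepsilon_i\le1$ and
$\delta_i\le1/e$, we obtain $(\varepsilon_i,\delta_i)_i$-DP by choosing
\begin{equation}\label{eq:rho}
 \rho_i=\frac{\varepsilon_i^2}{8\ln(1/\delta_i)} .
\end{equation}

\section{Private dual averaging with learned clipping levels}\label{sec:alg}

\subsection{Clipping by displacement}

Given a loss $\ell$, a point $x$, a level $\tau\ge0$ and a radius $r>0$, the
\emph{clipping oracle} computes
\[
 z\in\argmin_{\|z'-x\|\le4r}\{\ell(z')+\tau\|z'-x\|\},\qquad d=\|z-x\|,
\]
and returns a pair $(g,d)$. If $d=4r$, it sets $g=0$. Otherwise $z$ is an unconstrained
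minimizer, and the optimality condition supplies
\begin{equation}\label{eq:oracle}
 g\in\partial\ell(z)\quad\text{with}\quad\|g\|\le\tau,\quad\ip{g}{x-z}=\tau d .
\end{equation}
Ties are broken by a fixed measurable rule depending only on $(\ell,x,\tau,r)$. If
$\tau$ exceeds a Lipschitz constant of $\ell$, then $d=0$ and $g$ is an ordinary
subgradient at $x$. For a loss $\varphi(\ip cx)$, the minimization is one-dimensional.

\subsection{The algorithms}

Set
\[
 Q^2=\sum_iq_i^2\rho_i,\qquad T=\lceil\max\{Q,Q^2/m\}\rceil,\qquad
 \omega_t=\frac{2t}{T(T+1)},\qquad\Omega_t=\sum_{k\le t}\omega_k .
\]
Both algorithms are built from the following subroutine.

\begin{algo}[Trial with center $w$, radius $r$, budget share $\phi\le1$ and cap $U>0$]
\label{alg:trial}
Let $\B=\{x:\|x-w\|\le r\}$. For $t=1,\dots,T$:
\begin{enumerate}
\item From the published messages, all nodes compute
\[
 x_t=\argmin_{x\in\B}\Big\{\sum_{k<t}\omega_k\ip{\zeta_k}{x}+\Omega_th(x)\Big\}
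\]
and a vector $u_t\in\R_+^n$, specified below. If $\|u_t\|>U$, the trial \emph{aborts}.
\item Node $i$ calls the oracle on each of its losses at $x_t$, with radius $r$ and level
$\tau_{it}=\sqrt{\rho_i}\,u_{it}$. It obtains pairs $(g_{ijt},d_{ijt})$ and forms
$G_{it}=\sum_jg_{ijt}$ and $D_{it}=\sum_jd_{ijt}$.
\item Node $i$ publishes $G_{it}+\nu_{it}$, where
$\nu_{it}\sim\mathcal N(0,(2Tu_{it}^2/\phi)I)$. The sum of these messages is $\zeta_t$.
\end{enumerate}
A trial that does not abort returns $\sum_t\omega_tx_t$.
\end{algo}

\begin{algo}[Prescribed levels $\tau\in\R_+^n\setminus\{0\}$]\label{alg:fixed}
Let $M=m+\ln(1/\gamma)$ and $N=(M\sum_i\tau_i^2/\rho_i)^{1/2}$. Let $J\ge1$ be the least
integer with $200\cdot2^JN/\mu\ge R$, and put $r_s=200\cdot2^{J-s}N/\mu$. For
$s=0,\dots,J-1$, obtain $w_{s+1}$ from a trial with center $w_s$, radius $r_s$ and
\[
 \phi=2^{s-J},\qquad u_{it}=4\tau_i/\sqrt{\rho_i},\qquad U=4N/\sqrt M .
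\]
No trial aborts, since $\|u_t\|=U$. Output $\hat x=w_J$.
\end{algo}

\begin{algo}[Learned levels, with $J\ge1$ phases]\label{alg:adapt}
Put $r_s=2^{-s}R$ and
\begin{equation}\label{eq:par}
 y=\ln\frac{16J}\gamma,\quad \bar M=m+y,\quad\kappa=16\sqrt{J(y+\ln n)},\quad
 \Gamma=1+6\kappa\sqrt{n/\bar M}.
\end{equation}
In phase $s=0,\dots,J-1$, run trials with center $w_s$, radius $r=r_s$ and shares
$\phi=\frac1{8J},\frac2{8J},\frac4{8J},\dots$ until one returns a point $w_{s+1}$.

In each executed round, node $i$ also publishes
$\hat D_{it}=\sqrt{\rho_i}D_{it}+\mathcal N(0,8Tr^2/\phi)$. The trial uses
\begin{equation}\label{eq:rule}
 u_{it}=\lambda\Big(2\kappa r+\sum_{k<t}\omega_k\hat D_{ik}\Big)_+,\qquad
 \lambda=\frac{\phi\mu}{512\bar M\Gamma},\qquad U=\lambda\Gamma\sqrt{\bar M}\,r .
\end{equation}
Each trial is charged $2\phi$ in advance. Stop when all phases are complete, or when the
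next trial would raise the total charge above $1$. Output the latest center as $\hat x$.
\end{algo}

\begin{remark}
Rule \eqref{eq:rule} is dual averaging in the clipping levels. By Lemma~\ref{lem:oracle}
below, displacement hurts progress only while a level is small compared with the norms
at the solution, and helps afterwards. Doubling $\phi$ lets the early phases run cheaply,
so that a constant part of the budget remains for the unknown scale that matters.
\end{remark}

\subsection{Privacy analysis}

\begin{theorem}\label{thm:priv}
Under Assumption~\ref{as}, Algorithms~\ref{alg:fixed} and~\ref{alg:adapt} are
$(\rho_i)_i$-zCDP. With the choice \eqref{eq:rho}, they are
$(\varepsilon_i,\delta_i)_i$-DP. The guarantee for node $i$ persists when the attacker
knows the data and coins of all other nodes.
\end{theorem}

\subsection{Privacy--utility tradeoff}

The next two theorems assume Assumption~\ref{as}, \eqref{eq:init} and $\gamma\in(0,1)$.
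Each holds in both Case A and Case B.

\begin{theorem}\label{thm:fixed}
Algorithm~\ref{alg:fixed} uses $JT$ rounds and, with probability at least $1-\gamma$,
\[
 \Err(\hat x)\le C\,K_M(b;\tau)^2/\mu .
\]
The same bound holds for $\E\,\Err(\hat x)$.
\end{theorem}

If a nonzero upper bound $b$ on the profile is public, optimizing $\tau$ gives
$CK_M(b)^2/\mu$. Algorithm~\ref{alg:adapt} needs no such bound.

\begin{theorem}\label{thm:adapt}
Algorithm~\ref{alg:adapt} uses at most $4JT$ rounds and, with probability at least
$1-\gamma$,
\[
 \Err(\hat x)\le C\,P^2\,\frac{K_{\bar M}(b)^2}{\mu}+\frac\mu2\,4^{-J}R^2,
 \qquad P=\min\{\Gamma,J\sqrt\Gamma\}.
\]
In particular, if $m\ge nJ\ln(16nJ/\gamma)$, then $P\le97$, and Case A gives
\[
 \|\hat x-x^*\|\le C\,K_m(a)/\mu+2^{-J}R .
\]
In general, $P\le1+(n/\bar M)^{1/4}$ up to factors polynomial in $J$ and
$\ln(2n/\gamma)$.
\end{theorem}

\begin{corollary}\label{cor}
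Let $h$ be proper, closed and convex. Suppose that $F$ has a minimizer within a public
distance $R_*$ of a public point $x_0$, and that $b\ne0$ is a public profile of Lipschitz
constants. Then a $(\rho_i)_i$-zCDP protocol achieves
$F(\hat x)-\min F\le CR_*K_M(b)$, with probability $1-\gamma$ and in expectation.
In the homogeneous case, with \eqref{eq:rho},
\begin{equation}\label{eq:hom}
 K_M(b)=L\min\Big\{1,\frac{\sqrt{8M\ln(1/\delta)}}{\sqrt n\,q\varepsilon}\Big\}.
\end{equation}
\end{corollary}

Thus the convex bound of \cite{LJS} holds with $1/n$ in place of $\iota$, for every
sampling ratio, for a prescribed $\delta$, and with high probability.

The lower bounds use linear losses $\ell_{ij}(x)=-\ip{\xi_{ij}}x$. For these, both
profiles equal $(\|\xi_{ij}\|)$, so the bounds apply to Cases A and B.

\begin{theorem}\label{thm:lower}
Let $h=\frac\mu2\|\cdot\|^2$, $0<\gamma\le1/8$ and $M=m+\ln(1/\gamma)$.
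\begin{enumerate}
\item[(i)] For every profile $b$ and every $(\rho_i)_i$-zCDP protocol, there is a dataset
with $\|\xi_{ij}\|\le b_{ij}$ on which
\[
 \Pr\big[\mu\|\hat x-x^*\|\ge K_M(b)/320\big]>\gamma .
\]
This remains true if $h$ is restricted to a centered ball of radius
$R_*\ge K_M(b)/(20\mu)$.
\item[(ii)] Let $\rho_i=\rho$, $q_i\ge\rho^{-1/2}$ and $n\ge\max\{M,320^2\}$. Suppose that
a $\rho$-zCDP protocol achieves $\mu\|\hat x-x^*\|\le P'K_M(a)+\frac14$ with probability
at least $1-\gamma$ on every dataset with $\|\xi_{ij}\|\le1$. Then
$P'\ge(n/M)^{1/4}/500$.
\item[(iii)] Let $b_{ij}=b_i$. Suppose that, for all $i$, $\varepsilon_i\le1$,
$\delta_i\le(\varepsilon_i/m)^2$ and
$2\le\ln(1/\delta_i)\le\min\{q_i\varepsilon_i,m/12\}$. Define $\rho_i$ by \eqref{eq:rho}.
For every $(\varepsilon_i,\delta_i)_i$-DP protocol, there is a dataset with
$\|\xi_{ij}\|\le b_i$ on which
\[
 \E\|\hat x-x^*\|^2\ge\big(K_m(b)/(2100\mu)\big)^2 .
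\]
\end{enumerate}
\end{theorem}

Part (i) matches Theorem~\ref{thm:fixed}. With $\mu=K_M(b)/(20R_*)$ it gives an objective
error of order $R_*K_M(b)$, and so also matches Corollary~\ref{cor}. Part (ii) matches
Theorem~\ref{thm:adapt} up to logarithms, on taking $R=\sum_iq_i/\mu$ and
$J=\lceil\log_2(4\sum_iq_i)\rceil$. Part (iii) shows that, in its range, passing through
zCDP loses only a constant, including in the dependence on each $\delta_i$.

\begin{remark}\label{rem:source}
For $\iota$ of order $1/n$, the strongly convex bound stated in \cite{LJS} is smaller by
a factor $n$ than the square of the second term in \eqref{eq:hom}. By part (iii), no
protocol attains that bound for small $\delta$ against an attacker who sees all messages.
The privacy proof in \cite{LJS} uses a $\delta$ of order at least $\varepsilon$. It also
counts node sampling as amplification, although such an attacker sees which nodes are
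active.
\end{remark}

\section{Proofs of main results}\label{sec:proof}

\subsection{Proof of Theorem \ref{thm:priv}}

Fix two $i$-neighbors. Given the earlier messages, only the messages of node $i$ change
in law. The sensitivity of $G_{it}$ is at most $2\sqrt{\rho_i}u_{it}$, and that of
$\sqrt{\rho_i}D_{it}$ is at most $4r\sqrt{\rho_i}$. Each release therefore has conditional
zCDP cost at most $\phi\rho_i/T$. (If $u_{it}=0$, then $G_{it}=0$.) In both algorithms
these costs sum to at most $\rho_i$ on every path.

Costs chosen from earlier messages compose as in \cite{FZ}. Let $X_k$ be the
log-likelihood ratio of the first $k$ releases and $c_k$ their total cost. Then
$\exp((\alpha-1)X_k-\alpha(\alpha-1)c_k)$ is a supermartingale under $\mathsf P$, which
gives $D_\alpha(\mathsf P\|\mathsf P')\le\alpha\rho_i$. The argument is unchanged after
conditioning on the coins of the other nodes. \qed

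\subsection{Proof of Theorem \ref{thm:fixed}}

We use three lemmas, proved in Appendix~\ref{app:upper}.

\begin{lemma}\label{lem:oracle}
Let the oracle return $(g,d)$ on $(\ell,x,\tau,r)$, and let $\|x-v\|\le2r$. Then
\[
 \ip{g-g'}{x-v}\ge(\tau-4\|g'\|)\,d\qquad\text{for all }g'\in\partial\ell(v).
\]
If $\ell$ is $L'$-Lipschitz, then also
$\ip g{x-v}\ge\ell(x)-\ell(v)+(\tau-4L')\,d$.
\end{lemma}

For a ball $\B$ centered in $\operatorname{dom}h$, put $\Err_\B=\Err$ in Case A and
$\Err_\B=F-\min_\B F$ in Case B. Call $\B$ \emph{admissible} if we are in Case B or if
$x^*\in\B$.

\begin{lemma}\label{lem:trial}
Fix $y>0$ and $\tau^*\in\R^n_+$. Condition on the start of a trial with admissible ball
$\B$, and let $t'\le T$ be the number of rounds it executes. With probability at least
$1-2e^{-y}$,
\begin{equation}\label{eq:trial}
 \sum_{t\le t'}\omega_t\Big(\frac{\Err_\B(x_t)}2+\sum_i(\tau_{it}-4\tau_i^*)D_{it}\Big)
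 \le16r\sum_{i,j}(b_{ij}-\tau_i^*)_++\frac{32(m+y)U^2}{\mu\phi}.
\end{equation}
\end{lemma}

\begin{lemma}\label{lem:restart}
Let $A\ge0$, $r_s=2^{-s}r_0$ and $\Err(w_0)\le\mu r_0^2/2$. Let $\B_s$ be the ball with
center $w_s$ and radius $r_s$, and let $S\le J$. Suppose that for each $s<S$ we have
$w_{s+1}\in\B_s\cap\operatorname{dom}h$ and, if $\B_s$ is admissible,
\begin{equation}\label{eq:phase}
 \Err_{\B_s}(w_{s+1})\le\frac{\mu r_s^2}{16}+Ar_s+\frac{A^2}{\mu J}.
\end{equation}
Let $s^*$ be the least $s\le J$ with $r_s<32A/\mu$, or $J$ if there is none. Then
$x^*\in\B_s$ for all $s\le\min\{S,s^*\}$. If $S\ge s^*$, then
$\Err(w_S)\le CA^2/\mu+\mu r_J^2/2$.
\end{lemma}

To prove the theorem, write $K=K_M(b;\tau)\ge N$ and fix $z\ge0$. In phase $s$, put
$k=J-s$, and apply Lemma~\ref{lem:trial} with $\tau^*=\tau$ and
$y=\ln(2^{k+1}/\gamma)+z$. The failure probabilities sum to at most $\gamma e^{-z}$.

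The terms with $D_{it}$ vanish because $\tau_{it}=4\tau_i$. Moreover,
$(m+y)/M\le2^{k+1}+z$ and $2^kN=\mu r_s/200$. Convexity of $\Err_{\B_s}$ gives
\[
 \Err_{\B_s}(w_{s+1})\le32Kr_s+\frac{1024\cdot2^k(2^{k+1}+z)N^2}\mu
 \le\frac{\mu r_s^2}{16}+(32+6z)Kr_s .
\]
Apply Lemma~\ref{lem:restart} with $S=J$ and $A=(32+6z)K$. Since $r_J\le200K/\mu$, we get
$\Err(\hat x)\le C(1+z)^2K^2/\mu$ with probability at least $1-\gamma e^{-z}$. Taking
$z=0$ proves the first claim. The algorithm does not depend on $z$, so integrating this
tail bound proves the second. \qed

\subsection{Proof of Theorem \ref{thm:adapt}}

Let $\tau^*$ attain $K=K_{\bar M}(b)$, and put $A=2^{18}PK$. Every trial is charged at
least $1/(4J)$, so there are at most $4J$ trials. Each has $\phi\le1/2$.

\textbf{The good event.} Within a trial, let
$Z_{it}=\sqrt{\rho_i}\sum_{k\le t}\omega_kD_{ik}$ and $Z_t=(Z_{it})_i$. The difference
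$\sum_{k\le t}\omega_k\hat D_{ik}-Z_{it}$ is a Gaussian random walk. Since
$\sum_k\omega_k^2\le2/T$, its total variance is at most $16r^2/\phi\le128Jr^2$. By the
Gaussian maximal inequality, it leaves $[-\kappa r,\kappa r]$ with probability at most
$2e^{-y}/n$.

Outside an event of probability $4J\cdot4e^{-y}=\gamma$, all these walks stay in their
intervals, and \eqref{eq:trial} holds for every trial with an admissible ball. We work on
this good event and consider such a trial.

\textbf{The levels follow the displacement.} We have
$0\le Z_{it}-Z_{i,t-1}\le8rQ/T\le\kappa r$. Hence \eqref{eq:rule} gives
\begin{equation}\label{eq:track}
 u_{it}\le\lambda(Z_{i,t-1}+3\kappa r),\qquad\text{and}\qquad
 u_{it}\ge\lambda Z_{it}\ \text{ if round $t$ is executed.}
\end{equation}
Put $X=\|Z_{t'}\|/\sqrt{\bar M}$. The lower bound in \eqref{eq:track} and the cap imply
$X\le\Gamma r$. If the trial aborts, the upper bound at $t=t'+1$ implies
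$X\ge\Gamma r-3\kappa r\sqrt{n/\bar M}\ge\Gamma r/2$.

By \eqref{eq:track},
\[
 \sum_i\sum_{t\le t'}\omega_t\tau_{it}D_{it}
 =\sum_i\sum_{t\le t'}u_{it}(Z_{it}-Z_{i,t-1})\ge\frac\lambda2\|Z_{t'}\|^2 .
\]
By the Cauchy--Schwarz inequality,
\[
 \sum_i\sum_{t\le t'}\omega_t\tau_i^*D_{it}
 =\sum_i\frac{\tau_i^*}{\sqrt{\rho_i}}Z_{it'}\le KX .
\]
Substituting these bounds and the values of $\lambda$ and $U$ into \eqref{eq:trial} yields
\begin{equation}\label{eq:key}
 \frac12\sum_{t\le t'}\omega_t\Err_\B(x_t)+\frac{\phi\mu X^2}{1024\,\Gamma}
 \le4KX+16Kr+\frac{\phi\mu r^2}{8192}.
\end{equation}

\textbf{A completed trial makes progress.} Since $X\le\Gamma r$ and $\phi\ge1/(8J)$,
\[
 4KX-\frac{\phi\mu X^2}{1024\,\Gamma}
 \le\min\Big\{4\Gamma Kr,\ \frac{2^{15}J\Gamma K^2}\mu\Big\}.
\]
By convexity, the returned point satisfies
\[
 \Err_\B(w_{s+1})\le\frac{\mu r^2}{16}+32Kr
 +\min\Big\{8\Gamma Kr,\ \frac{2^{16}J\Gamma K^2}\mu\Big\}.
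\]
This implies \eqref{eq:phase}: use the first entry of the minimum if $P=\Gamma$, and the
second if $P=J\sqrt\Gamma$.

\textbf{An aborted trial is cheap.} Here $\Gamma r/2\le X\le\Gamma r$, and
$\Err_\B\ge0$ on $\B$. As $\Gamma\ge1$, inequality \eqref{eq:key} gives
$\phi\mu\Gamma r^2/8192\le20\Gamma Kr$. Therefore
\begin{equation}\label{eq:abort}
 \phi\le2^{18}K/(\mu r).
\end{equation}

\textbf{The budget lasts long enough.} Let $S$ be the number of completed phases, and
suppose that $S<s^*$. By Lemma~\ref{lem:restart}, the balls $\B_0,\dots,\B_S$ contain
$x^*$, so \eqref{eq:abort} applies to all aborted trials. The largest share requested in
phase $s\le S$, counting a refused request, is thus at most
$1/(8J)+2^{19}K/(\mu r_s)$. Shares double within a phase, so all requested charges
together are at most
\[
 4\sum_{s\le S}\Big(\frac1{8J}+\frac{2^{19}K}{\mu r_s}\Big)
 \le\frac12+\frac{2^{22}K}{\mu r_S}\le1 .
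\]
The last step uses $r_S\ge32A/\mu\ge2^{23}K/\mu$. So no request is refused, which
contradicts $S<J$. Hence $S\ge s^*$, and Lemma~\ref{lem:restart} gives the main bound.

Finally, if $m\ge nJ(y+\ln n)$, then $\Gamma\le97$ and $\bar M\le2m$, so
$K_{\bar M}\le\sqrt2K_m$. \qed

\subsection{Proof of Theorem \ref{thm:lower}}

The following lemmas are proved in Appendix~\ref{app:lower}. Let $S_i(k)$ be the sum of
the $k$ largest entries among $b_{i1},\dots,b_{iq_i}$, interpolated linearly for real
$k\in[0,q_i]$. This function is concave and vanishes at $0$.

\begin{lemma}\label{lem:dual}
$K_M(b)=\max\{\sum_iS_i(k_i):\ 0\le k_i\le q_i,\ \sum_i\rho_ik_i^2\le M\}$.
\end{lemma}

\begin{lemma}\label{lem:prod}
Let the local datasets be independent and finitely supported. Then they remain
independent given $\Tr$.

Suppose also that the protocol is $(\rho_i)_i$-zCDP and that node $i$ always has at most
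$k'_i$ nonzero records. Let $\mathsf P$ be the law of $\Tr$, and $\mathsf P_0$ its law on
the all-zero dataset. Then $\KL(\mathsf P\|\mathsf P_0)\le\sum_iI_i$, where
$I_i=\rho_i(k'_i)^2$. If $\rho_i(k_i')^2\le1$ and node $i$ has a nonzero record only with
probability $p_i$, one may instead take $I_i=7p_i^2\rho_i(k'_i)^2$.
\end{lemma}

\begin{lemma}\label{lem:trace}
Let $s_1,\dots,s_k\in\{\pm1\}^m$ have mutually independent entries and a common mean
$\vartheta\in[-\frac12,\frac12]^m$. Let $\Tr$ be $(\Lambda,1/m)$-DP with respect to
replacing one of these vectors, where $\Lambda\ge2$. Then
$V=\E[\sum_l(s_l-\vartheta)\mid\Tr]$ satisfies $\E\|V\|^2\le6k^2\Lambda$.
\end{lemma}

\textbf{A testing argument.} Let priors on datasets be indexed by
$v\in\{\pm m^{-1/2}\}^m$, with transcript laws $\mathsf P_v$. We claim that the following
cannot all hold for any $\Delta>0$.
\begin{enumerate}
\item[(T1)] $\KL(\mathsf P_v\|\mathsf P_0)\le0.07M$ for every $v$.
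\item[(T2)] On the zero dataset, $\mu\|\hat x\|<\Delta$ with probability at least
$1-\gamma$.
\item[(T3)] Under each prior $v$, with probability at least $3/4$ we have
$\|\mu\hat x-Y'v\|<\Delta$ for some $Y'\ge16\Delta$.
\end{enumerate}
Indeed, let $O_v=\{\mu\|\hat x\|\ge\Delta,\ \ip{\hat x}v\ge\|\hat x\|/2\}$. By (T3),
$\mathsf P_v(O_v)\ge3/4$. By (T2) and Hoeffding's inequality, the average of
$\mathsf P_0(O_v)$ over $v$ is at most $\gamma e^{-m/8}$. For some $v$, data processing
therefore gives
\[
 \KL(\mathsf P_v\|\mathsf P_0)\ge\frac34\Big(\ln\frac1\gamma+\frac m8\Big)-\ln2
 \ge\frac3{32}M,
\]
where we used $\gamma\le1/8$. This contradicts (T1).

\textbf{Part (i).} We may assume $K=K_M(b)>0$. Put $\Delta=K/320$, and suppose that
$\mu\|\hat x-x^*\|<\Delta$ with probability at least $1-\gamma$ on every allowed dataset.
Then (T2) holds. The vector $\mu x^*$ is the projection of $\sum\xi_{ij}$ onto the
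centered ball of radius $\mu R_*\ge16\Delta$, where $R_*=\infty$ is allowed.

If some $b_{ij}\ge\Delta$, set that record to $\pm b_{ij}e_1$ and all others to zero. The
two success events are disjoint, so the transcript laws are at total variation distance
at least $3/4$. Pinsker's inequality bounds this distance by $\sqrt{\rho_i/2}<3/4$, a
contradiction.

So let all $b_{ij}<\Delta$. Take a maximizer $k$ in Lemma~\ref{lem:dual}, and round
$k_i/10$ to an adjacent integer, without bias and independently across nodes. At node
$i$, set that many records, those with the largest $b_{ij}$, to $b_{ij}v$. Set the others
to zero. Then $\sum\xi_{ij}=Yv$, where
\[
 \E Y=\sum_iS_i(k_i/10)\ge K/10=32\Delta,\qquad\operatorname{Var}Y\le\Delta\,\E Y .
\]
By Chebyshev's inequality, $Y\ge16\Delta$ with probability at least $7/8$. This gives (T3).

In Lemma~\ref{lem:prod}, use the second bound with $k'_i=1$ if $k_i/10\le1$, and the first
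with $k_i'=\lceil k_i/10\rceil\le k_i/5$ otherwise. In both cases
$I_i\le0.07\rho_ik_i^2$. Hence (T1) also holds, a contradiction.

\textbf{Part (ii).} Let $k_0=\lfloor\rho^{-1/2}\rfloor$, so that
$1/4\le\rho k_0^2\le1$. Put $p=\frac1{10}\sqrt{M/n}$ and $\Delta=k_0np/32$. Then
$np\ge32$ and $\Delta\ge1$. Independently with probability $p$, each node receives $k_0$
records equal to $v$. All other records are zero. Lemma~\ref{lem:prod} bounds the
divergence by $7np^2$, which is (T1).

With probability at least $7/8$, the number $n_1$ of nonzero nodes lies in
$[np/2,3np/2]$. Then $\mu x^*=k_0n_1v$ with $k_0n_1\ge16\Delta$. Choosing $\tau_i=1$ on
those nodes and $\tau_i=0$ elsewhere shows that
\[
 K_M(a)\le\sqrt{Mn_1/\rho}\le2k_0\sqrt{3Mnp/2}=64\sqrt{15}\,\Delta\,(M/n)^{1/4}.
\]
If $P'<(n/M)^{1/4}/500$, then $P'K_M(a)+\frac14<\Delta$ on these datasets and on the zero
dataset. So (T2) and (T3) hold as well, a contradiction.

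\textbf{Part (iii).} We may assume $K=K_m(b)>0$. Put $\Lambda_i=\ln(1/\delta_i)$ and
\[
 B_i=\lfloor\Lambda_i/(2\varepsilon_i)\rfloor\in[\Lambda_i/(4\varepsilon_i),\,q_i/2].
\]
Changing $B_i$ records gives DP parameters $B_i\varepsilon_i\le\Lambda_i$ and
$\delta_i(e^{B_i\varepsilon_i}-1)/(e^{\varepsilon_i}-1)
\le\sqrt{\delta_i}/\varepsilon_i\le1/m$.

Take a maximizer $k$ in Lemma~\ref{lem:dual} with $m$ in place of $M$, so that
$\sum_ib_ik_i=K$. Nodes with $k_i=0$ receive zero records and are omitted below. Put
$\bar k_i=k_i/(100B_i)$, $N_i=\lceil\bar k_i\rceil$ and $t_i=\bar k_i/N_i\le1$. Then
$N_iB_i\le q_i$ and
\begin{equation}\label{eq:blocks}
 \sum_i\Lambda_i\bar k_i^2\le0.0128\,m,\qquad
 N_i\Lambda_i\le\max\{\Lambda_i,2\Lambda_i\bar k_i^2\}\le m/12 .
\end{equation}

Draw $\theta\in[-\frac12,\frac12]^m$ with density $\prod_l2\cos^2(\pi\theta_l)$. Given
$\theta$, node $i$ draws sign vectors $s_{i1},\dots,s_{iN_i}$ with mean $t_i\theta$, all
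entries being independent. It stores $B_i$ copies of each $b_is_{il}/\sqrt m$, and zeros
otherwise. Let $Y=\sum\xi_{ij}=\mu x^*$ and $\Sigma=\sum_ib_i^2B_i^2N_i$. Then
\[
 \E[Y\mid\theta]=\frac{K\theta}{100\sqrt m},\qquad
 \frac34\Sigma\le\E\|Y-\E[Y\mid\theta]\|^2\le\Sigma .
\]

Let $V_i=\E[\sum_l(s_{il}-t_i\theta)\mid\Tr,\theta]$. Given $\theta$, treat the other
nodes' data as internal randomness. Lemma~\ref{lem:trace} then gives
$\E[\|V_i\|^2\mid\theta]\le6N_i^2\Lambda_i$. For $i\ne i'$, the two centered sums are
independent both given $\theta$ and, by Lemma~\ref{lem:prod}, given $(\Tr,\theta)$. Hence
$\E[V_iV_{i'}^\top\mid\theta]=0$. Write $\mathcal R^2=\E\|\mu\hat x-Y\|^2$. Comparing
$\mu\hat x$ with $\E[Y\mid\Tr,\theta]$ and using \eqref{eq:blocks}, we get
\begin{equation}\label{eq:var}
 \mathcal R^2\ge\frac34\Sigma-\frac1m\sum_ib_i^2B_i^2\,\E\|V_i\|^2\ge\frac\Sigma4 .
\end{equation}

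The law of $\Tr$ given $\theta$ is a finite mixture with positive polynomial weights. Its
score is $\sum_it_i\operatorname{diag}_l(1-t_i^2\theta_l^2)^{-1}V_i$. So its Fisher
information satisfies
$\operatorname{tr}I(\theta)\le\frac{16}9\cdot6\sum_i\Lambda_i\bar k_i^2\le m$. The Fisher
information of the prior has trace $4\pi^2m$. The van Trees inequality \cite{GL} states
that every estimator $\hat\theta$ obeys
\[
 \E\|\hat\theta-\theta\|^2\ge\frac{m^2}{\E\operatorname{tr}I(\theta)+4\pi^2m}\ge\frac m{41}.
\]
Take $\hat\theta=100\sqrt m\,\mu\hat x/K$. The triangle inequality gives
$\mathcal R+\sqrt\Sigma\ge K/700$. With \eqref{eq:var}, this yields
$\mathcal R\ge K/2100$. Some dataset in the support of the prior therefore has the
claimed error. \qed

\section{Examples}\label{sec:ex}

In these examples all budgets equal $\rho$, and node $i$ weights its losses by $1/(nq_i)$.

\emph{Unequal scales.} Let $q_i=q$. Suppose that the unweighted losses are $L$-Lipschitz
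at one node and $L/\sqrt n$-Lipschitz elsewhere. Then $K_M(b)\le L\sqrt{2M/\rho}/(nq)$.
This improves the uniform bound $L\sqrt{M/(n\rho)}/q$ by a factor $\sqrt{n/2}$. In high
dimension, Algorithm~\ref{alg:adapt} achieves this gain without knowing $L$ or the
exceptional node.

\emph{Unequal sizes.} Let all unweighted losses be $L$-Lipschitz. Suppose that one node
has a single record and the others have $q\ge\sqrt{nM/\rho}$. Without clipping, the noise
term in \eqref{eq:K} is at least $L\sqrt{M/\rho}/n$. Giving the small node level zero
shows that $K_M(b)\le2L/n$.

\emph{Support vector machines and least squares.} For the hinge loss used in \cite{LJS},
$a_{ij}=0$ whenever a record has margin greater than one at $x^*$. Only support vectors
enter the distance bound. For the squared loss on $\R^m$, no Lipschitz constant exists.
Case A still applies, with $a_{ij}$ proportional to the feature norm times the absolute
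residual at $x^*$.

\section{Conclusion}\label{sec:con}

The functional \eqref{eq:K} determines the privacy--utility tradeoff of distributed ERM
for arbitrary dataset sizes, zCDP budgets and gradient scales. Learning the scales costs
only a constant factor in high dimension, and a factor of about $(n/m)^{1/4}$ otherwise.

Some limitations remain. The constants are large and have not been optimized. Each round
processes all local records and relays messages exactly, so we claim no saving in
computation or communication. The price of adaptation is determined only up to logarithms
when $n$ is large. Under $(\varepsilon,\delta)$-DP, optimality is proved only in the range
of Theorem~\ref{thm:lower}(iii).

\appendix

\section{Proofs of Lemmas \ref{lem:oracle}--\ref{lem:restart}}\label{app:upper}

\begin{proof}[Proof of Lemma \ref{lem:oracle}]
Suppose first that $d<4r$. Monotonicity of $\partial\ell$ and \eqref{eq:oracle} give
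\[
 \ip{g-g'}{x-v}\ge\ip{g-g'}{x-z}\ge(\tau-\|g'\|)d .
\]
In the Lipschitz case,
$\ell(v)\ge\ell(z)+\ip g{v-z}\ge\ell(x)-L'd+\ip g{v-x}+\tau d$. Both claims follow.

Now let $d=4r$, so that $g=0$. Since $v$ is feasible in the definition of $z$,
\[
 2r\tau\le\ell(v)-\ell(z)\le\|g'\|\,\|v-z\|\le6r\|g'\| .
\]
Thus $\tau\le3\|g'\|$, and
$(\tau-4\|g'\|)d\le-4r\|g'\|\le\ip{-g'}{x-v}$. In the Lipschitz case $\tau\le3L'$, so
$\ell(x)-\ell(v)+(\tau-4L')d\le2rL'-4rL'\le0$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:trial}]
Let $v$ minimize $F$ on $\B$. In Case A this is $x^*$. In both cases,
$\Err_\B(x)\ge\frac\mu2\|x-v\|^2$ on $\B$. Write $G_t=\sum_iG_{it}$ and
$\nu_t=\sum_i\nu_{it}$.

\emph{Dual averaging.} Let
$\Phi_t(x)=\sum_{k\le t}\omega_k(\ip{\zeta_k}x+h(x))$. The point $x_t$ minimizes the
$\mu\Omega_t$-strongly convex function $\Phi_t-\omega_t\ip{\zeta_t}\cdot$ on $\B$. Hence
\[
 \min_\B\Phi_t\ge\min_\B\Phi_{t-1}+\omega_t\big(\ip{\zeta_t}{x_t}+h(x_t)\big)
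 -\frac{\omega_t^2\|\zeta_t\|^2}{2\mu\Omega_t}.
\]
Summing and using $\omega_t^2/(2\Omega_t)\le2/T^2$ gives
\begin{equation}\label{eq:da}
 \sum_{t\le t'}\omega_t\big(\ip{\zeta_t}{x_t-v}+h(x_t)-h(v)\big)
 \le\frac4{\mu T^2}\sum_{t\le t'}\big(\|G_t\|^2+\|\nu_t\|^2\big).
\end{equation}

\emph{Noise.} In an executed round,
$\|G_t\|\le\sum_iq_i\sqrt{\rho_i}u_{it}\le QU$. Given the past, $\nu_t$ is an isotropic
Gaussian with coordinate variance at most $\sigma^2=2TU^2/\phi$. So
$\sum_t\|\nu_t\|^2/\sigma^2$ is dominated by a $\chi^2$ variable with $mT$ degrees of
freedom. That variable exceeds $2mT+3y$ with probability at most $e^{-y}$. Outside this
event, $T\ge Q^2/m$ and $\phi\le1$ bound the right side of \eqref{eq:da} by
$(20m+24y)U^2/(\mu\phi)$.

For $\eta=\mu T/(4\sigma^2)$, the process
\[
 \exp\Big(\eta\sum_{k\le t}\omega_k\ip{\nu_k}{v-x_k}
 -\frac{\eta^2\sigma^2}2\sum_{k\le t}\omega_k^2\|x_k-v\|^2\Big),
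\]
stopped at $t'$, is a nonnegative supermartingale. As $\omega_k\le2/T$, with probability
at least $1-e^{-y}$ we have
\[
 \sum_{t\le t'}\omega_t\ip{\nu_t}{v-x_t}
 \le\frac\mu4\sum_{t\le t'}\omega_t\|x_t-v\|^2+\frac{8yU^2}{\mu\phi}.
\]
On both events,
\begin{equation}\label{eq:da2}
 \sum_{t\le t'}\omega_t\Big(\ip{G_t}{x_t-v}+h(x_t)-h(v)-\frac{\Err_\B(x_t)}2\Big)
 \le\frac{32(m+y)U^2}{\mu\phi}.
\end{equation}

\emph{Clipping.} Sum Lemma~\ref{lem:oracle} over the records. In Case A, take
$g'=g_{ij}^*$, and use $-\sum g_{ij}^*\in\partial h(x^*)$ and the strong convexity of $h$.
In Case B, use the Lipschitz inequality. Either way,
\[
 \ip{G_t}{x_t-v}+h(x_t)-h(v)\ge\Err_\B(x_t)+\sum_{i,j}(\tau_{it}-4b_{ij})d_{ijt}.
\]
Finally, $4b_{ij}d_{ijt}\le4\tau_i^*d_{ijt}+16r(b_{ij}-\tau_i^*)_+$. Substituting into
\eqref{eq:da2} proves \eqref{eq:trial}.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:restart}]
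We show by induction that $\Err(w_s)\le\mu r_s^2/2$ for $s\le\min\{S,s^*\}$. This
inequality implies $x^*\in\B_s$ and $\Err_{\B_s}=\Err$. If $s<\min\{S,s^*\}$, then
$A\le\mu r_s/32$, and \eqref{eq:phase} gives
$\Err(w_{s+1})\le\mu r_s^2/8=\mu r_{s+1}^2/2$.

Now let $S\ge s^*$. If $s^*=J$, we are done. Otherwise $r_{s^*}<32A/\mu$. In Case A,
$\|w_S-x^*\|\le r_{s^*}+\sum_{s\ge s^*}r_s\le3r_{s^*}$. In Case B,
$F(w_{s+1})-F(w_s)\le\Err_{\B_s}(w_{s+1})$, so summing \eqref{eq:phase} gives
\[
 \Err(w_S)\le\frac{\mu r_{s^*}^2}2+\frac{\mu r_{s^*}^2}{12}+2Ar_{s^*}+\frac{A^2}\mu .
\]
In both cases $\Err(w_S)\le CA^2/\mu$.
\end{proof}

\section{Proofs of Lemmas \ref{lem:dual}--\ref{lem:trace}}\label{app:lower}

\begin{proof}[Proof of Lemma \ref{lem:dual}]
The quantity $K_M(b;\tau)$ is the maximum of
$\sum_{ij}t_{ij}(b_{ij}-\tau_i)+\sum_ik_i\tau_i$ over the compact convex set given by
$t_{ij}\in[0,1]$, $k_i\ge0$ and $\sum_i\rho_ik_i^2\le M$. By the minimax theorem, we may
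minimize over $\tau\ge0$ first. The result is $\sum_{ij}t_{ij}b_{ij}$ if
$\sum_jt_{ij}\le k_i$ for all $i$, and $-\infty$ otherwise. Maximizing over $t$ gives the
formula.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:prod}]
Group the conditional densities of the messages by sender. With respect to a common
dominating measure, the density of $\Tr$ on local datasets
$\mathcal D_1,\dots,\mathcal D_n$ has the form $\prod_i\psi_i(\Tr,\mathcal D_i)$. A product
prior therefore has a product posterior.

Let $\mathsf Q_i$ be the law of $\Tr$ when node $i$ holds zeros and the others follow
their priors. The factorization gives
$d\mathsf P/d\mathsf P_0=\prod_id\mathsf P/d\mathsf Q_i$, so
$\KL(\mathsf P\|\mathsf P_0)=\sum_i\KL(\mathsf P\|\mathsf Q_i)$. By group privacy and joint
convexity, the $i$-th term is at most $\rho_i(k'_i)^2$.

For the second bound, write $\mathsf P=(1-p_i)\mathsf Q_i+p_i\mathsf Q_i'$. Group privacy
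at order $2$ and joint convexity of $\chi^2$ give
\[
 \KL(\mathsf P\|\mathsf Q_i)\le\chi^2(\mathsf P\|\mathsf Q_i)
 =p_i^2\chi^2(\mathsf Q_i'\|\mathsf Q_i)\le p_i^2\big(e^{2\rho_i(k_i')^2}-1\big).
\]
It remains to note that $e^{2z}-1\le7z$ on $[0,1]$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:trace}]
Let $e=V/\|V\|$, with $e=0$ if $V=0$. This is a function of $\Tr$, and
$\|V\|=\E[\sum_l\ip e{s_l-\vartheta}\mid\Tr]$. Hence
$\E\|V\|^2\le k\sum_l\E\ip e{s_l-\vartheta}^2$.

If the mechanism is run with an independent copy in place of $s_l$, then $e$ is
independent of $s_l$. Hoeffding's inequality and DP therefore give
\[
 \Pr\big[\ip e{s_l-\vartheta}^2>z\big]\le\min\{1,2e^{\Lambda-z/2}\}+1/m .
\]
The squared inner product is at most $9m/4$. Integrating over $z\in[0,9m/4]$ bounds its
mean by $2\Lambda+4+9/4\le6\Lambda$.
\end{proof}

\section{Proof of Corollary \ref{cor}}

Put $K=K_M(b)$ and $\mu=K/R_*$, and choose $\tau\ne0$ with $K_M(b;\tau)\le2K$. Apply
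Theorem~\ref{thm:fixed}, Case B, with the regularizer $h+\frac\mu2\|\cdot-x_0\|^2$. Start
from its minimizer, with $R=\sum_{ij}b_{ij}/\mu$. Then
\[
 F(\hat x)-\min F\le CK^2/\mu+\mu R_*^2/2\le CR_*K
\]
with probability $1-\gamma$, and likewise in expectation. In the homogeneous case,
$S_i(k)=kL/(nq)$, and the maximum in Lemma~\ref{lem:dual} is attained at
$k_i=\min\{q,\sqrt{M/(n\rho)}\}$. This gives \eqref{eq:hom}. \qed

\end{document}
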